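\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\hat{\mathcal{X}}^{s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Safe Online Convex Optimization:\\ An Elementary Proof of the SO-PGD Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization under linear constraints that must hold in every round
but are seen only through noisy measurements. Chaudhary and Kalathil showed that, with high
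probability, their Safe Online Projected Gradient Descent (SO-PGD) algorithm is always safe and
has regret $\tilde O(T^{2/3})$. Their proof imports the matrix Chernoff inequality, a
time-uniform self-normalized bound, and a perturbation lemma for polytopes. We give a short
proof from first principles. The main step writes the exponential of the Gram matrix as an
average of products of contractions, and replaces each factor that occurs only once by its
mean. This gives the required eigenvalue bound, with the same constants, without Lieb's
concavity theorem or the Golden--Thompson inequality. The regret bound we obtain is at least as
good as the original, and the failure probability is smaller than the original proof gives. The
printed statement needs three corrections, and we justify each with a counterexample.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner repeatedly commits to an action and is then
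charged according to a convex function that it could not foresee. Its regret is the amount by
which its total cost exceeds that of the best fixed action. When the actions drive a physical
system, they must also respect safety limits. These limits often depend on parameters that can
be measured only by operating the system, so the learner has to find the safe set without ever
leaving it.

Chaudhary and Kalathil \cite{ck} formulated this problem for linear constraints and proposed the
SO-PGD algorithm. It explores near a known safe action, builds an inner estimate of the safe
set, and runs gradient descent on that estimate. Their main theorem bounds its regret by
$\tilde O(T^{2/3})$ and guarantees safety in all rounds, with high probability.

The deepest tool in their proof is used to show that the exploration reaches every direction.
That step appeals to the matrix Chernoff inequality of \cite{tropp}, which rests on Lieb's
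concavity theorem. In this paper, we show that the power series of the exponential is enough.
The remaining steps are also proved directly, and no external theorem on concentration,
regression or polytopes is invoked.

\subsection{Related Work}

\paragraph{Safe OCO:} The analysis in \cite{ck} combines the gradient descent bound of
\cite{zinkevich}, the confidence sets of \cite{aps}, the shrunk polytope lemma of
\cite{fereydounian}, and the matrix Chernoff inequality, which plays the same role for safe
linear bandits in \cite{amani}. The approach was extended to networks of agents in
\cite{chang}. Regret $\tilde O(\sqrt T)$ is now known to be attainable \cite{hca,sy}. Those
results concern different algorithms and do not imply the guarantee for SO-PGD. They also need
further tools: \cite{hca} uses a learner for nonconvex sets, restarts, and the elliptic
potential lemma, in addition to the confidence sets of \cite{aps}.

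\paragraph{Matrix Concentration:} The standard proofs of matrix Chernoff bounds use the
Golden--Thompson inequality \cite{aw} or Lieb's theorem \cite{tropp}. Another route to matrix
concentration uses exchangeable pairs and a mean value trace inequality \cite{mackey}. Our
argument is closest to the random word method of Broder and Shamir \cite{bs} and Alon and
Roichman \cite{ar}, from which we take the idea of exploiting a letter that occurs only once.
Landau and Russell \cite{lr} later derived the Alon--Roichman theorem from an operator Chernoff
bound. Here words are used to prove such a bound.

\paragraph{Other Borrowed Ideas:} The Gaussian integral behind Lemma \ref{lem:conf} is the
method of mixtures \cite{dkl,aps}. We need it at one fixed time, so no stopping argument
arises. Moving a feasible point toward a strictly feasible one is a classical device
\cite{robinson}, and it appears in safe OCO in \cite{hca}. Our constants $r$ and $D$ are
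analogues of the maximum shrinkage and the sharpness of \cite{hta}.

\subsection{Main Contributions}

We reprove Theorem 1 of \cite{ck}, with the corrections listed in Remark \ref{rem:corr}.
(Numbered references to \cite{ck} follow its arXiv version.) The new ingredient is the proof of
Lemma \ref{lem:eig}. The inequality in that lemma is known, but we are not aware of this proof
of it. We also replace the polytope lemma by one convex combination, which gives the best
constant that lemma can have. The complete argument uses only basic linear algebra and
convexity, Markov's inequality, the Gaussian integral, and the splitting property of the
Poisson distribution.

\subsection{Notations}

The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the operator norm of a
matrix. We write $\norm{x}_M^2=x^\top Mx$, and $\succeq$ for the positive semidefinite order.
The map $\Pi_{\mathcal K}$ is the Euclidean projection onto a closed convex set $\mathcal K$.

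\section{Safe Online Convex Optimization: Problem Formulation}

In round $t=1,\dots,T$, the learner plays $x_t\in\X\subset\R^d$, pays $f_t(x_t)$, and observes
$\nabla f_t(x_t)$ and $y_t=Ax_t+w_t$. The matrix $A$, with rows $a_1^\top,\dots,a_m^\top$, is
unknown, while $b\in\R^m$ is known. As in the analysis of \cite{ck}, the safe set is a polytope
contained in the action set,
\[
\X^s=\{x\in\R^d: Ax\le b\}\subseteq\X .
\]
Let $x^\star$ minimize $\sum_{t\le T}f_t$ over $\X^s$. The learner has to keep every $x_t$ in
$\X^s$, and its regret is $R(T)=\sum_{t\le T}\big(f_t(x_t)-f_t(x^\star)\big)$.

\subsection{Model Assumptions}

We work under the four assumptions of \cite{ck}.

\begin{assumption}[Cost Functions]\label{as:cost}
Each $f_t$ is convex, and $\norm{\nabla f_t}\le G$ on $\X$.
\end{assumption}

\begin{assumption}[Boundedness]
The set $\X$ is convex and compact, $\norm{x}\le L$ on $\X$, and $\norm{a_i}\le L_A$ for all $i$.
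\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{as:noise}
For some filtration $(\mathcal F_t)$ and some $R>0$, the action $x_t$ is
$\mathcal F_{t-1}$-measurable, $w_t$ is $\mathcal F_t$-measurable, and
$\E[e^{sw_{t,i}}\mid\mathcal F_{t-1}]\le e^{s^2R^2/2}$ for all $t$, $i$ and $s\in\R$.
\end{assumption}

\begin{assumption}[Safe Baseline Action]\label{as:base}
The learner is given $x^s\in\X^s$ and $b^s=Ax^s$, and $\Delta^s=\min_i(b_i-b_i^s)$ is positive.
\end{assumption}

The ball of radius $\Delta^s/L_A$ around $x^s$ lies in $\X^s$, and hence in a ball of radius
$L$. Thus
\begin{equation}\label{eq:gap}
\Delta^s\le LL_A .
\end{equation}

\section{Safe Online Projected Gradient Descent (SO-PGD) Algorithm}

We recall the three stages of the algorithm. Its parameters are $\gamma,\delta\in(0,1)$,
$\lambda,\eta>0$, and the exploration length $T_0$.

\subsection{Safe Exploration}

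Let $\ell=\min\{1,L\}$. Let $\zeta_1,\dots,\zeta_{T_0}$ be i.i.d.\ with $\E\zeta_t=0$,
$\norm{\zeta_t}\le\ell$ and $\E\zeta_t\zeta_t^\top=\sigma^2I$, where $\sigma>0$. In rounds
$t\le T_0$, the algorithm plays
\[
x_t=(1-\gamma)x^s+\gamma\zeta_t .
\]
We call $\gamma$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(1-\gamma)b_i^s+\gamma\ell\norm{a_i}\le b_i\qquad\text{for all } i .
\end{equation}
The left side is the maximum of $a_i^\top x_t$ over $\norm{\zeta_t}\le\ell$. So \eqref{eq:adm}
says exactly that every possible exploration action is safe. Since $|b_i^s|\le LL_A$, the value
$\gamma=\Delta^s/(L_A(L+\ell))$ is always admissible. The value $\gamma=\Delta^s/L_A$ of
\cite{ck} is discussed in Remark \ref{rem:corr}.

\subsection{Estimation of Conservative Safe Set}

The algorithm next computes
\begin{gather*}
V=\lambda I+\sum_{t\le T_0}x_tx_t^\top,\qquad \hat a_i=V^{-1}\sum_{t\le T_0}y_{t,i}\,x_t,\\
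\Xh=\{x\in\R^d:\ \hat a_i^\top x+\beta_{T_0}\norm{x}_{V^{-1}}\le b_i\text{ for all }i\},
\end{gather*}
where, with $\bar d=\max\{d,2\}$,
\[
\beta_n=R\sqrt{\bar d\,\log\frac{1+nL^2/\lambda}{\delta/m}}+\sqrt\lambda\,L_A .
\]
The set $\Xh$ is closed and convex. The following lemma compares its constraints with the true
ones.

\begin{lemma}\label{lem:conf}
Let $\gamma$ be admissible and $T_0L^2/\lambda\ge8$. With probability greater than
$1-2\delta/3$,
\begin{equation}\label{eq:sandwich}
a_i^\top x\ \le\ \hat a_i^\top x+\beta_{T_0}\norm{x}_{V^{-1}}\ \le\
a_i^\top x+2\beta_{T_0}\norm{x}_{V^{-1}}\qquad\text{for all $i$ and all $x\in\R^d$}.
\end{equation}
\end{lemma}

The first inequality in \eqref{eq:sandwich} implies $\Xh\subseteq\X^s$.

\subsection{Online Projected Gradient Descent}

Starting from any $x_{T_0+1}\in\Xh$, the algorithm plays
$x_{t+1}=\Pi_{\Xh}(x_t-\eta\nabla f_t(x_t))$. We will show that $\Xh$ is nonempty on the event
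where the guarantee holds.

\subsection{Main Result}

Define the \emph{margin} of a point by $h(x)=\min_i(b_i-a_i^\top x)$. This function is concave,
and $\X^s=\{h\ge0\}$. Let $r$ be its maximum, so that $r\ge h(x^s)=\Delta^s$. Let $D$ be the
largest distance from a point of $\X^s$ to the set $\{h=r\}$. It is positive because $h$
vanishes on the boundary of $\X^s$. Put
\[
C(A,b)=\frac{\sqrt d\,r}{D},\qquad p=\frac{\gamma^2\sigma^2}{L^2}\le1 .
\]
The constant $C(A,b)$ is positive and is determined by $A$ and $b$. Following \cite{ck}, we
treat $T^{2/3}$ as an integer. Rounding it up adds at most $2LG$ to the bound below.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:cost}--\ref{as:base}, run SO-PGD with an admissible $\gamma$,
$\eta=2L/(G\sqrt T)$ and $T_0=T^{2/3}$. Suppose that
\begin{equation}\label{eq:horizon}
T\ge\Big(\frac{\sqrt8\,\beta_TL}{\gamma\sigma\Delta^s}\Big)^3 .
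\end{equation}
Then, with probability greater than $1-2\delta/3-de^{-pT_0/8}$, all of $x_1,\dots,x_T$ lie in
$\X^s$ and
\begin{equation}\label{eq:regret}
R(T)\le 2LG\,T^{2/3}+2LG\sqrt T+\frac{LG\sqrt{8d}\,\beta_T}{C(A,b)\,\gamma\sigma}\,T^{2/3}.
\end{equation}
In particular, the probability is greater than $1-\delta$ once $pT_0\ge8\log(3d/\delta)$.
\end{theorem}

\begin{remark}[Constants]
Condition \eqref{eq:horizon} and the bound \eqref{eq:regret} are those of \cite{ck}. The
constant used there is a number $C'$ such that every point of $\X^s$ is within $\sqrt d\,\tau/C'$
of $\{h\ge\tau\}$ whenever $\tau>0$ and that set is nonempty \cite[Lemma 4]{ck}. Taking $\tau=r$
gives $C'\le C(A,b)$, so \eqref{eq:regret} is never weaker than the original bound.
\end{remark}

\begin{remark}[Corrections]\label{rem:corr}
Theorem \ref{thm:main} differs from the printed statement in three places. In each of them the
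printed statement is false, as Appendix \ref{app:counter} shows.
\begin{enumerate}
\item[(i)] The value $\gamma=\Delta^s/L_A$ need not be admissible. We cover it whenever it is,
which is exactly when the claim of \cite[Lemma 1]{ck} holds for every permitted law of $\zeta_t$.
\item[(ii)] Condition \eqref{eq:horizon} alone does not give probability $1-\delta$. The proof in
\cite{ck} also uses $pT_0\ge8\log(d/\delta)$, through its Lemma 6, and it ends with
probability $1-2\delta$. Under that condition Theorem \ref{thm:main} gives $1-5\delta/3$. For
$d\ge2$, Appendix \ref{app:variant} reaches $1-\delta$ under the same condition, with another
value of $C(A,b)$.
\item[(iii)] The radius $\beta_n$ in \cite{ck} has $d$ in place of $\bar d$. This matters only for
$d=1$, where that radius is too small.
\end{enumerate}
\end{remark}

\section{Regret Analysis}

For any comparator $u\in\Xh$, we can write
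\begin{equation}\label{eq:split}
R(T)=\underbrace{\sum_{t\le T_0}\big(f_t(x_t)-f_t(x^\star)\big)}_{\text{Term I}}
+\underbrace{\sum_{t>T_0}\big(f_t(x_t)-f_t(u)\big)}_{\text{Term II}}
+\underbrace{\sum_{t>T_0}\big(f_t(u)-f_t(x^\star)\big)}_{\text{Term III}} .
\end{equation}
The first two terms are routine and are treated as in \cite{ck}. The simplification lies in the
third. The proofs of all the statements are in Appendix \ref{app:proofs}.

\subsection{Regret of Term I}

By \eqref{eq:adm}, the exploration actions lie in $\X^s$. This set has diameter at most $2L$,
and each $f_t$ is $G$-Lipschitz on it. Hence Term I is at most $2LGT_0$.

\subsection{Regret of Term II}

\begin{proposition}\label{prop:ogd}
If $u\in\Xh\subseteq\X^s$ and $\eta=2L/(G\sqrt T)$, then Term II is at most $2LG\sqrt T$.
\end{proposition}

\subsection{Regret of Term III}

We need a point $u\in\Xh$ close to $x^\star$. By \eqref{eq:sandwich}, a point $u$ belongs to
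$\Xh$ as soon as its margin is at least $2\beta_{T_0}\norm{u}_{V^{-1}}$. The task is therefore
to bound $V$ from below.

\begin{lemma}\label{lem:eig}
Let $z_1,\dots,z_n$ be independent random vectors in $\R^d$ with $\norm{z_t}\le1$ and
$\E z_tz_t^\top\succeq pI$, where $p>0$. Let $Y=\sum_tz_tz_t^\top$. For every
$\epsilon\in(0,1)$,
\[
\PP\big(\lambda_{\min}(Y)\le\epsilon pn\big)\le d\,e^{-(1-\epsilon)^2pn/2}.
\]
\end{lemma}

The usual obstacle is that $\E e^{-sY}$ does not factor, because the summands do not commute.
Our proof never reorders a product. It expands $e^{-sY}$ into products of the matrices
$I-2z_tz_t^\top$, which are contractions. A factor that occurs only once in a product can be
averaged where it stands, and its mean is a strict contraction. The coefficient $2$ is the
largest that keeps every factor a contraction, and it is what recovers the usual exponent.

Once $V$ is large, a short step from $x^\star$ toward a point of maximal margin gives the
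comparator.

\begin{proposition}\label{prop:comp}
Suppose that \eqref{eq:sandwich} and \eqref{eq:horizon} hold, that $T_0=T^{2/3}$, and that
$\lambda_{\min}(V)\ge L^2pT_0/2$. Then there is a point $u\in\Xh$ for which Term III is at most
the last term of \eqref{eq:regret}.
\end{proposition}

Adding the three bounds gives Theorem \ref{thm:main}.

\section{Conclusion}

The guarantee for SO-PGD follows from two applications of Markov's inequality, one convex
combination, and the telescoping sum of gradient descent. The eigenvalue bound, previously the
deepest input, comes from counting the letters that occur once in a random word. Its proof uses
nothing about SO-PGD, so it can also replace the matrix Chernoff inequality in other analyses
that begin with independent exploration, such as \cite{amani}.

\begin{thebibliography}{99}
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear
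stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{aw} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem{ar} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures
\& Algorithms}, 5, 1994.
\bibitem{amani} S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under
safety constraints. \emph{NeurIPS}, 2019.
\bibitem{bs} A. Broder and E. Shamir. On the second eigenvalue of random regular graphs.
\emph{FOCS}, 1987.
\bibitem{chang} T.-J. Chang, S. Chaudhary, D. Kalathil, and S. Shahrampour. Dynamic regret
analysis of safe distributed online optimization for convex and non-convex problems.
arXiv:2302.12320, 2023.
\bibitem{ck} S. Chaudhary and D. Kalathil. Safe online convex optimization with unknown linear
safety constraints. \emph{AAAI}, 2022. arXiv:2111.07430.
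\bibitem{dkl} V. H. de la Pe\~na, M. J. Klass, and T. L. Lai. Self-normalized processes:
exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32, 2004.
\bibitem{fereydounian} M. Fereydounian, Z. Shen, A. Mokhtari, A. Karbasi, and H. Hassani. Safe
learning under uncertain objectives and constraints. arXiv:2006.13326, 2020.
\bibitem{hca} S. Hutchinson, T. Chen, and M. Alizadeh. Optimistic safety for online convex
optimization with unknown linear constraints. \emph{AISTATS}, 2025. arXiv:2403.05786.
\bibitem{hta} S. Hutchinson, B. Turan, and M. Alizadeh. The impact of the geometric properties of
the constraint set in safe optimization with bandit feedback. \emph{L4DC}, 2023. arXiv:2305.00889.
\bibitem{lr} Z. Landau and A. Russell. Random Cayley graphs are expanders: a simple proof of the
Alon--Roichman theorem. \emph{Electron. J. Combin.}, 11:R62, 2004.
\bibitem{mackey} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix
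concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42, 2014.
\bibitem{robinson} S. M. Robinson. An application of error bounds for convex programming in a
linear space. \emph{SIAM J. Control}, 13, 1975.
\bibitem{sy} K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints.
arXiv:2403.04033, 2024.
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient
ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:conf}}

\begin{proof}
Fix $i$, and put $S=R^{-1}\sum_{t\le T_0}w_{t,i}x_t$ and $\kappa=T_0L^2/\lambda$. For each
$v\in\R^d$, applying Assumption \ref{as:noise} one round at a time gives
$\E\exp\big(v^\top S-\frac12\sum_{t\le T_0}(v^\top x_t)^2\big)\le1$. Equivalently,
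\[
\E\exp\big(v^\top S-\tfrac12\norm{v}_V^2\big)\le e^{-\lambda\norm{v}^2/2}.
\]
Integrating over $v\in\R^d$ and completing the square, we get
\[
\E\big[(\det V)^{-1/2}\exp(\tfrac12\norm{S}_{V^{-1}}^2)\big]\le\lambda^{-d/2}.
\]
Since $\norm{x_t}\le L$, the AM--GM inequality gives
$\det(V/\lambda)\le(1+\kappa/d)^d\le(1+\kappa/\bar d)^{\bar d}$. By Markov's inequality,
\[
\PP\Big(\norm{S}_{V^{-1}}^2>\bar d\log\frac{1+\kappa}{\delta/m}\Big)
\le\Big(\frac{1+\kappa/\bar d}{1+\kappa}\cdot\frac\delta m\Big)^{\bar d/2}<\frac{2\delta}{3m},
\]
where the last step uses $\bar d\ge2$ and $\kappa\ge8$. Outside this event, the identity
$\hat a_i-a_i=V^{-1}(RS-\lambda a_i)$ yields
\[
\norm{\hat a_i-a_i}_V\le R\norm{S}_{V^{-1}}+\sqrt\lambda\,L_A\le\beta_{T_0}.
\]
Then $|(\hat a_i-a_i)^\top x|\le\beta_{T_0}\norm{x}_{V^{-1}}$ for all $x$, by Cauchy--Schwarz. A
union bound over $i$ completes the proof.
\end{proof}

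\subsection{Proof of Proposition \ref{prop:ogd}}

\begin{proof}
This is the argument of \cite{zinkevich}. Let $g_t=\nabla f_t(x_t)$. Projection onto $\Xh$ does
not increase the distance to $u$, so $\norm{x_{t+1}-u}^2\le\norm{x_t-\eta g_t-u}^2$. Expanding
the square and using convexity,
\[
f_t(x_t)-f_t(u)\le g_t^\top(x_t-u)\le
\frac{\norm{x_t-u}^2-\norm{x_{t+1}-u}^2}{2\eta}+\frac{\eta G^2}2 .
\]
The sum over $t>T_0$ is at most $2L^2/\eta+\eta G^2T/2=2LG\sqrt T$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eig}}

\begin{proof}
Put $\theta=(1-\epsilon)/2$, and suppose first that $d\ge2$. The matrices $Q_t=I-2z_tz_t^\top$
satisfy $\norm{Q_t}\le1$. The eigenvalues of $\E z_tz_t^\top$ are at least $p$ and sum to at
most $1$, so they lie in $[p,1-p]$. Hence $\norm{\E Q_t}\le1-2p$.

Independently of the $z_t$, draw a word $J=(J_1,\dots,J_K)$ whose length is Poisson with mean
$\theta n$ and whose letters are independent and uniform on $\{1,\dots,n\}$. Then
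\[
e^{-2\theta Y}=e^{-\theta n}\sum_{k\ge0}\frac{\theta^k}{k!}(Q_1+\dots+Q_n)^k
=\E_J\big[Q_{J_1}\cdots Q_{J_K}\big].
\]
Let $N$ be the number of letters that occur exactly once in $J$. Fix $J$, and condition on the
matrices $Q_t$ whose letter is repeated. The other $N$ factors are independent and the product
is linear in each, so taking the expectation replaces each of them by its mean. The result has
norm at most $(1-2p)^N$.

By Poisson splitting, the numbers of occurrences of the $n$ letters are independent Poisson
variables with mean $\theta$. So $N$ is binomial with parameters $n$ and $\theta e^{-\theta}$, and
\begin{equation}\label{eq:mgf}
\norm{\E e^{-2\theta Y}}\le\E(1-2p)^N=(1-2p\theta e^{-\theta})^n .
\end{equation}
For $d=1$, the same final bound follows from independence and the scalar inequalities
$e^{-2\theta s}\le1-(1-e^{-2\theta})s\le1-2\theta e^{-\theta}s$, valid for $s\in[0,1]$.

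Since $e^{-\theta}\ge1-\theta$, \eqref{eq:mgf} gives
$\E e^{-2\theta\lambda_{\min}(Y)}\le\tr\E e^{-2\theta Y}\le de^{-2\theta(1-\theta)pn}$. By
Markov's inequality,
\[
\PP\big(\lambda_{\min}(Y)\le\epsilon pn\big)\le de^{-2\theta(1-\theta-\epsilon)pn}
=de^{-(1-\epsilon)^2pn/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:comp}}

\begin{proof}
Put $\tau=\beta_T\sqrt{8/(pT_0)}$. Condition \eqref{eq:horizon} says that $\tau\le\Delta^s$, so
$\tau\le r$. Let $x^\circ$ be the point of $\{h=r\}$ nearest to $x^\star$, and set
\[
u=x^\star+\frac\tau r\,(x^\circ-x^\star)\in\X^s .
\]
By concavity, $h(u)\ge\tau$. The bounds $\norm{u}\le L$, $\beta_{T_0}\le\beta_T$ and
$\lambda_{\min}(V)\ge L^2pT_0/2$ give $2\beta_{T_0}\norm{u}_{V^{-1}}\le\tau$. Hence $u\in\Xh$
by \eqref{eq:sandwich}. Finally,
\[
\text{Term III}\le GT\norm{u-x^\star}\le\frac{GTD\tau}{r}
=\frac{LG\sqrt{8d}\,\beta_T}{C(A,b)\,\gamma\sigma}\,T^{2/3}.\qedhere
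\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The exploration actions are safe by \eqref{eq:adm}. From \eqref{eq:horizon},
$\beta_T\ge\sqrt\lambda L_A$ and \eqref{eq:gap}, we have
$T_0\ge pT_0\ge8\beta_T^2/(\Delta^s)^2\ge8\lambda/L^2$, so Lemma \ref{lem:conf} applies. For
$t\le T_0$,
\[
\Sigma:=\E x_tx_t^\top=(1-\gamma)^2x^s(x^s)^\top+\gamma^2\sigma^2I\succeq L^2pI ,
\]
so Lemma \ref{lem:eig} applies with $z_t=x_t/L$, $n=T_0$ and $\epsilon=1/2$. Therefore, with
probability greater than $1-2\delta/3-de^{-pT_0/8}$, both \eqref{eq:sandwich} and
$\lambda_{\min}(V)\ge L^2pT_0/2$ hold.

On this event $\Xh\subseteq\X^s$, and $\Xh$ contains the point $u$ of Proposition
\ref{prop:comp}. The remaining actions are thus well defined and safe. Substituting the bound
$2LGT_0$ and Propositions \ref{prop:ogd} and \ref{prop:comp} into \eqref{eq:split} gives
\eqref{eq:regret}. The event does not involve the costs, so they may be chosen adaptively.
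\end{proof}

\section{Additional Remarks on the Original Statement}

This section supports Remark \ref{rem:corr}. It is not used in the proof of Theorem
\ref{thm:main}.

\subsection{Counterexamples}\label{app:counter}

In each example $\X=\X^s$ is a box, the rows of $A$ are the signed coordinate vectors, $L_A=1$,
and $\gamma=\Delta^s/L_A=1/2$.

\paragraph{(i) Admissibility:} Take $\X^s=[1,2]^2$ and $x^s=(3/2,3/2)$. For either lower face,
\eqref{eq:adm} reads $-1/4\le-1$, which is false. Whenever \eqref{eq:adm} fails and $\zeta_t$ is
uniform on the sphere of radius $\ell$, the exploration actions are independently unsafe with a
fixed positive probability. The probability of safety then tends to $0$ as $T\to\infty$, although
\eqref{eq:horizon} holds for all large $T$.

\paragraph{(ii) Exploration length:} Take $\X^s=[-1,1/2]^2$, $L=\sqrt2$, $x^s=0$, $T=1000$,
$\delta=0.1$, $w_t=0$ and $R=\sqrt\lambda$. Let $f_t(x)$ be the first coordinate of $x$, so
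$G=1$. Let $\zeta_t$ be uniform on the unit circle with probability $10^{-3}$, and zero
otherwise. With probability at least $0.9$, all $100$ exploration actions are zero. In that case
$V=\lambda I$ and $\hat a_i=0$, so every point of $\Xh$ has norm at most $1/2$, and
$R(T)\ge500$. As $\lambda\to0$ we have $\beta_T\to0$. So for small $\lambda$,
\eqref{eq:horizon} holds and the right side of \eqref{eq:regret} is below $400$, whatever
positive value $C(A,b)$ has.

\paragraph{(iii) The radius for $d=1$:} Take $\X^s=[-1/2,1/2]$, $a_1=1$, $a_2=-1$, $x^s=0$,
$L=R=\lambda=G=1$ and $f_t(x)=-x$. Let the $\zeta_t$ be uniform signs, and let the noise
coordinates be independent standard Gaussians. Use $d=1$ in place of $\bar d$, put
$\delta=e^{-\sqrt{T_0}}$, and let $T\to\infty$. Both $\beta_{T_0}^2$ and $\beta_T^2$ are
asymptotic to $\sqrt{T_0}$, so \eqref{eq:horizon} and $pT_0\ge8\log(3/\delta)$ eventually hold.

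Here $V=1+T_0/4$, and the variables $V(\hat a_i-a_i)+a_i$ are independent $N(0,V-1)$. The event
that $\hat a_i+\beta_{T_0}/\sqrt V<1$ for both $i$ therefore has probability
$\exp(-(1+o(1))\beta_{T_0}^2/2)=\delta^{1/2+o(1)}$, which is much larger than $\delta$. On this
event the interval $\Xh$ extends beyond $1/2$. The iterates move right by $2/\sqrt T$ in each
round until they meet its endpoint, so some action is unsafe.

\subsection{Probability $1-\delta$ under the Original Side Condition}\label{app:variant}

Suppose that the hypotheses of Theorem \ref{thm:main} hold, that $d\ge2$, and that
$pT_0\ge8\log(d/\delta)$. We show that safety and \eqref{eq:regret} hold with probability
greater than $1-\delta$ if $D$ is replaced by $D'=\sqrt3\operatorname{diam}(\X^s)$ in the
definition of $C(A,b)$.

Apply Lemma \ref{lem:eig} with $z_t=\sqrt p\,\Sigma^{-1/2}x_t$ and $\epsilon=1/6$. It gives
$V\succeq T_0\Sigma/6$ except with probability at most $d(\delta/d)^{25/9}<\delta/3$. Assume this
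and \eqref{eq:sandwich}. With $\tau=\beta_T\sqrt{8/(pT_0)}$ as before, we have
$2\beta_{T_0}\norm{x}_{V^{-1}}\le\sqrt3\,\tau$ on $\X^s$.

We first check that $\Xh$ is nonempty. If $0\in\X^s$, then $0\in\Xh$. Otherwise, by
\eqref{eq:adm}, the ball of radius $\gamma\ell$ around $(1-\gamma)x^s$ misses the origin. Since
$\ell^2\ge d\sigma^2$, this gives $(1-\gamma)^2\norm{x^s}^2>2\gamma^2\sigma^2$. So $x^s$ is an
eigenvector of $\Sigma$ with eigenvalue at least $3\gamma^2\sigma^2$. Hence
$2\beta_{T_0}\norm{x^s}_{V^{-1}}\le\tau\le\Delta^s$, and $x^s\in\Xh$.

If $\sqrt3\,\tau\le r$, construct $u$ as in Proposition \ref{prop:comp}, with $\sqrt3\,\tau$ in
place of $\tau$. Otherwise take any $u\in\Xh$. In both cases $u\in\Xh$ and
$\norm{u-x^\star}\le D'\tau/r$, and the proof ends as before.

\end{document}
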